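Claude

*Autonomous unpublished manuscript*

*Article*

# A Short Proof of the Validity of the Jackknife Multiplier Bootstrap for High-Dimensional U-Statistics

**Abstract:** Zhang and Jin test high-dimensional parameters estimated by U-statistics by applying a Gaussian multiplier bootstrap to jackknife pseudo-values. Their main theorem states that the bootstrap approximates the null distribution of the studentized maximum, for one sample or two samples of comparable size. It assumes non-degenerate, uniformly sub-exponential kernels of fixed order, and $q$ parameters with $\log q=O(n^\delta)$, $\delta<1/7$. After correcting a centering misprint in the one-sample bootstrap statistic, we give a short, self-contained proof of this theorem. One elementary moment inequality, used twice, controls the dependence among the pseudo-values. A Taylor expansion in one real variable gives both the Gaussian approximation and the bootstrap comparison. No high-dimensional limit theorem is quoted, and no truncation, symmetrization or decoupling is used. The proof also gives the error bound $C\{\log^7(2qn)/n\}^{1/8}$, with probability at least $1-2/n$.

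**Keywords:** high-dimensional testing; U-statistic; jackknife; multiplier bootstrap; Lindeberg method

**MSC:** 62F03; 62F40; 60F05

## 1. Introduction

Studies of gene expression and brain connectivity often compare thousands of means, covariances or rank correlations at once. Such parameters are estimated by U-statistics. Zhang and Jin [1] write each estimator as an average of jackknife pseudo-values [2] and calibrate the largest studentized average by a multiplier bootstrap. Theorem 1 of [1] asserts that this calibration is valid. Earlier work on results of this kind falls into two groups.

The first group concerns sums of independent vectors. Gaussian and bootstrap approximations in the range $\log^7(qn)=o(n)$ were established in [3,4], using third-order derivative arrays of a smoothed maximum, their stability under small shifts, and truncation. The supplement of [3] contains a shorter argument. It pays for the third moment of the largest coordinate, so it does not reach this range for sub-exponential data. Refined Lindeberg schemes [5,6] allow larger dimensions. The recent papers [7–9] obtain nearly optimal or optimal rates for arbitrary correlations, through considerably longer arguments.

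The second group concerns U-statistics. Ref. [10] validates a jackknife multiplier bootstrap for kernels of order two, and ref. [11] treats U-processes. The results closest to the theorem of [1] are the studentized one- and two-sample tests of [12] and Corollary 3.5 of [13]. The route in [13] combines the limit theorem of [4] with a maximal inequality proved by symmetrization and the Bonami inequality. It then needs a separate analysis of the estimated projection. Further linearization bounds appear in [14], and an exchangeable-pair approach appears in [15]. The proof in [1] quotes the approximation and comparison theorems of [3]. It applies the former to the pseudo-values on the ground that they are asymptotically independent, a step that needs a quantitative justification.

In this paper, we prove the theorem from first principles, under the tail, non-degeneracy and growth assumptions of [1] and with the centering corrected as in Remark 1. Two observations make the proof short.

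1. Let $r_i$ be the error in the linear approximation of the $i$th pseudo-value. Then $\sum_{j\ne i}r_j$ does not depend on the $i$th observation. Hence the bound on $r_i$, which the variance estimator requires anyway, also bounds the whole nonlinear part of the U-statistic.
2. Adding one summand changes a smoothed maximum only through a scalar, which is a convex combination of exponentials. The Taylor remainder in this scalar has a convex majorant, so Jensen's inequality reduces it to one coordinate at a time.

The underlying tools are known. Lemma A1 contains a moment form of the Efron–Stein inequality [16,17] and a form of Rosenthal's inequality [18], proved in the manner of the moment bounds in [19]. Iterated differences of symmetric statistics appear in [20,21]. Lindeberg replacement for a smoothed maximum appears in [22], and we use the smoothing of [3]. Leave-one-out ratios of partition functions are familiar from the cavity method and from universality proofs such as [23]. Lemma A4 and its monotonicity argument come from [24,25]. Our contribution is the shorter proof that results from the two observations. Every lemma is proved here.

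Section 2 recalls the tests, and Section 3 states the assumptions and results. Section 4 compares the proof with earlier ones. Appendix A contains all proofs.

## 2. Methodology

For $\gamma=1,2$, let $X_{\gamma,1},\dots,X_{\gamma,n_\gamma}$ be i.i.d. random vectors, with the two samples independent. In the one-sample problem, $\gamma$ takes only the value $1$. Write $\mathcal D$ for the data and $n=\max_\gamma n_\gamma$. Let $\Phi=(\Phi_1,\dots,\Phi_q)^\top$ be a symmetric kernel of fixed order $m<\min_\gamma n_\gamma$. The kernel, the distributions and $q$ may depend on $n$. Put

$$
\tilde u_\gamma=\binom{n_\gamma}{m}^{-1}\sum_{i_1<\dots<i_m}\Phi(X_{\gamma,i_1},\dots,X_{\gamma,i_m}),\qquad u_\gamma=\mathbb E\tilde u_\gamma .
$$

The null hypothesis is $\mathbf H_0:\mu=0$, where

(i) (One-sample problem) $\mu=u_1-u_0$ for a given $u_0\in\mathbb R^q$;

(ii) (Two-sample problem) $\mu=u_1-u_2$.

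Let $\tilde u_\gamma^{-i}$ be the U-statistic computed without $X_{\gamma,i}$. The pseudo-values, their mean and their sample covariance matrix are

$$
\hat u_{\gamma,i}=n_\gamma\tilde u_\gamma-(n_\gamma-1)\tilde u_\gamma^{-i},\qquad
\hat u_\gamma=\frac1{n_\gamma}\sum_i\hat u_{\gamma,i},
$$

$$
\hat\Sigma_\gamma=(\hat\sigma_{\gamma,st})=\frac1{n_\gamma-1}\sum_i(\hat u_{\gamma,i}-\hat u_\gamma)(\hat u_{\gamma,i}-\hat u_\gamma)^\top .
$$

On the population side, set $\Psi_\gamma=\Phi-u_\gamma$ and $g_\gamma(x)=\mathbb E\Psi_\gamma(x,X_{\gamma,2},\dots,X_{\gamma,m})$. Let $\Sigma_\gamma=(\sigma_{\gamma,st})$ be the covariance matrix of $mg_\gamma(X_{\gamma,1})$, and put

$$
v_s=\sum_\gamma\sigma_{\gamma,ss}/n_\gamma,\qquad \hat v_s=\sum_\gamma\hat\sigma_{\gamma,ss}/n_\gamma .
$$

Take i.i.d. $N(0,1)$ multipliers $\xi^b_{\gamma,i}$, $b=1,\dots,B$, independent of $\mathcal D$, and define

$$
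\hat u_\gamma^b=\frac1{n_\gamma}\sum_i\xi_{\gamma,i}^b(\hat u_{\gamma,i}-\hat u_\gamma).
$$

In problem (i), let $\hat\mu=\hat u_1-u_0$ and $\hat\mu^b=\hat u_1^b$. In problem (ii), let $\hat\mu=\hat u_1-\hat u_2$ and $\hat\mu^b=\hat u_1^b-\hat u_2^b$. The test statistic and its bootstrap version are

$$
T=\max_{s\le q}\frac{|\hat\mu_s|}{\sqrt{\hat v_s}},\qquad
T^b=\max_{s\le q}\frac{|\hat\mu^b_s|}{\sqrt{w_s}},\qquad\text{where } w=v\text{ or }w=\hat v. \tag{1}
$$

A ratio with zero denominator is read as zero. The statistic $T$ is called $T_o$ or $T_d$ in [1], according to the problem. The test rejects when $T>\hat t_\alpha$, where $\hat t_\alpha=\inf\{t:\hat F_B(t)>1-\alpha\}$ and $\hat F_B$ is the empirical distribution function of $T^1,\dots,T^B$.

**Remark 1.** The one-sample bootstrap numerator is printed in [1] as $|\hat u^b_{1,s}-u_{0,s}|$. Since $\hat u_1^b$ is already centered, the subtraction must be dropped. Indeed, take $q=m=1$, $\Phi(x)=x$, $N(1,1)$ data and $u_0=1$. The printed statistic then diverges, whereas $T$ is bounded in probability.

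**Remark 2.** The bootstrap statistics displayed in [1] use $w=v$, while a computable test needs $w=\hat v$. We treat both choices together.

## 3. Theoretical Analysis

We impose three assumptions, in which $c_0$, $K$ and $b_0$ are positive constants that do not depend on $n$.

**Assumption 1.** *We have $\log q=O(n^\delta)$ for some $0<\delta<1/7$, and $n_\gamma\ge c_0n$ for each $\gamma$.*

**Assumption 2.** *For all $\gamma$ and $s$, $\ \mathbb E\exp\{|\Psi_{\gamma,s}(X_{\gamma,1},\dots,X_{\gamma,m})|/K\}\le2$.*

**Assumption 3.** *For all $\gamma$ and $s$, $\ \mathbb E\,g_{\gamma,s}(X_{\gamma,1})^2\ge b_0$.*

Assumptions 1 and 2 are those of [1]. Assumption 3 of [1] bounds the variance from below in every sparse unit direction, and we need only the coordinate directions. Assumption 4 of [1] is not needed. The next statement therefore contains Theorem 1 of [1].

**Theorem 1.** *Let Assumptions 1–3 and $\mathbf H_0$ hold, in either problem and with either choice of $w$ in (1). Then*

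$$
\sup_{z\in\mathbb R}\big|\mathbb P(T\le z)-\mathbb P(T^b\le z\mid\mathcal D)\big|=o_p(1)\qquad\text{as }n\to\infty. \tag{2}
$$

*More precisely, with probability at least $1-2/n$, the supremum is at most $C\{\log^7(2qn)/n\}^{1/8}$, where $C$ depends only on $m$, $c_0$, $K$ and $b_0$.*

The proof occupies Appendices A.1–A.3. The same estimates give the size and power of the test, as shown in Appendix A.4.

**Theorem 2.** *Let Assumptions 1–3 hold, fix $\alpha\in(0,1)$, and let $n,B\to\infty$.*

*(a) Under $\mathbf H_0$, $\ \mathbb P(T>\hat t_\alpha)\to\alpha$.*

*(b) If $q\to\infty$ and $\max_s|\mu_s|/\sqrt{v_s}-\sqrt{2\log q}\to\infty$, then $\mathbb P(T>\hat t_\alpha)\to1$.*

Part (a) is Theorem 2 of [1]. The condition in (b) follows from the two-sample hypotheses of Theorem 3 of [1]. It also follows from the one-sample hypotheses once the extra factor $n^{-1/2}$ in condition (18) of [1] is removed. We make no claim with that factor present.

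## 4. Discussion

Table 1 compares the proof with the route through [3,4,10,13], which is the most direct earlier route that we know for this range of dimensions and tails. The entries in the middle column are separate results, each with its own proof. The right column is proved in full below, from Taylor's formula and the inequalities of Hölder, Jensen and Markov.

**Table 1.** The steps of the two routes.

| Step | Earlier route | This paper |
|---|---|---|
| Jackknife covariance | Tail inequalities for U-statistics | Lemma A1 |
| Nonlinear remainder | Maximal inequalities for degenerate U-statistics | Identity (A3) and Lemma A1 again |
| Gaussian approximation | Derivative arrays, their stability, truncation | Scalar Taylor expansion (Lemma A3) |
| Gaussian comparison | A separate interpolation | Lemma A3 again |
| Anti-concentration | Density bound or Nazarov's inequality | Density bound (Lemma A4) |

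The argument does not aim at the best rate. No rate is stated in Theorem 1 of [1], but the exponent $1/8$ is weaker than the exponent $1/6$ in the related bounds of [10]. For sums of independent vectors, refs. [7–9] give much sharper bounds.

## Appendix A. Proof of the Main Theorem

### Appendix A.1. Useful Lemmas

Write $\|\cdot\|_k$ for the $L^k$ norm of a random variable, and $|\cdot|_\infty$ for the largest absolute entry of a vector or matrix. Throughout,

$$
p\text{ is the smallest even integer with }p\ge\log(2qn),\qquad \kappa=\sqrt{p^3/n}.
$$

Constants $C$ depend at most on $m,c_0,K,b_0$ and may change from line to line. The first lemma supplies all the concentration that we need.

**Lemma A1.** *Let $\zeta_0,\dots,\zeta_N$ be independent, and let $W\in L^p$ be a function of them with $\mathbb E(W\mid\zeta_0)=0$.*

*(a) If, for $1\le i\le N$, $W_i$ is a function of the variables other than $\zeta_i$, then*

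$$\|W\|_p^2\le8p\sum_{i=1}^N\|W-W_i\|_p^2 .$$

*(b) If $W=\zeta_1+\dots+\zeta_N$ with i.i.d. centered terms and $N\le n$, then*

$$\|W\|_p\le6\big(\sqrt{Np}\,\|\zeta_1\|_2+p\|\zeta_1\|_p\big).$$

The second lemma takes the place of asymptotic independence. Put

$$a_{\gamma,i}=mg_\gamma(X_{\gamma,i}),\qquad r_{\gamma,i}=\hat u_{\gamma,i}-u_\gamma-a_{\gamma,i}.$$

With bars denoting averages over $i$, we have $\hat u_\gamma-u_\gamma=\bar a_\gamma+\bar r_\gamma$.

**Lemma A2.** *Suppose that Assumption 2 holds, $n_\gamma\ge c_0n$ and $\kappa\le1$. For each $\gamma$, with probability at least $1-1/n$,*

$$
|\bar a_\gamma|_\infty\le C\sqrt{p/n},\qquad|\bar r_\gamma|_\infty\le Cp^2/n,\qquad|\hat\Sigma_\gamma-\Sigma_\gamma|_\infty\le C\kappa .
$$

The last two lemmas compare the distributions of maxima.

**Lemma A3.** *Let $(V_i)_{i\le N}$ and $(V_i')_{i\le N}$, with $N\le2n$, be two sequences of independent centered vectors in $\mathbb R^q$. Suppose that every coordinate $t$ of each vector satisfies $\mathbb E\exp(\sqrt n|t|/M)\le2$. Put $\Delta=\sum_i|\operatorname{Cov}V_i-\operatorname{Cov}V_i'|_\infty$. For all $z\in\mathbb R$ and $\varepsilon\ge3Mp/\sqrt n$,*

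$$
\mathbb P\Big(\Big|\sum_iV_i\Big|_\infty\le z\Big)\le\mathbb P\Big(\Big|\sum_iV_i'\Big|_\infty\le z+2\varepsilon\Big)+C\Big(\frac{p\Delta}{\varepsilon^2}+\frac{M^3p^2}{\varepsilon^3\sqrt n}\Big).
$$

**Lemma A4.** *If $Z$ is a centered Gaussian vector in $\mathbb R^q$ with unit variances, then $|Z|_\infty$ has a density bounded by $1+\sqrt{2p}$.*

### Appendix A.2. Proofs of Lemmas A1–A4

**Proof of Lemma A1.** Let $A_i$ be $W$ with $\zeta_i$ integrated out. Put $D_i=W-A_i$ and $H_i=\mathbb E(D_i\mid\zeta_0,\dots,\zeta_i)$. The $H_i$ are the martingale differences of $W$, so $W=\sum_{i=1}^NH_i$. Since $H_i$ integrates to zero in $\zeta_i$ and $A_i$ does not involve $\zeta_i$, we have $\mathbb EH_iA_i^{p-1}=0$. As $p$ is even,

$$
\|W\|_p^p=\sum_i\mathbb E\,H_i\big(W^{p-1}-A_i^{p-1}\big)\le p\sum_i\mathbb E\,|H_iD_i|\max(|W|,|A_i|)^{p-2}. \tag{A1}
$$

Jensen's inequality gives $\|A_i\|_p\le\|W\|_p$.

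(a) Similarly, $\|H_i\|_p\le\|D_i\|_p\le2\|W-W_i\|_p$. Bound the last factor in (A1) by $|W|^{p-2}+|A_i|^{p-2}$. By Hölder's inequality, the $i$th expectation is at most $8\|W-W_i\|_p^2\|W\|_p^{p-2}$, which proves (a).

(b) Here $H_i=D_i=\zeta_i$ is independent of $A_i$. Separating the cases $p|\zeta_i|\le|A_i|$ and $p|\zeta_i|>|A_i|$ bounds the last factor in (A1) by $e|A_i|^{p-2}+(2p|\zeta_i|)^{p-2}$. Thus

$$
\|W\|_p^p\le eNp\|\zeta_1\|_2^2\|W\|_p^{p-2}+N(2p\|\zeta_1\|_p)^p .
$$

One of the two terms on the right is at least half of the left side. Since $(2N)^{1/p}\le e$, either case gives (b). $\square$

**Proof of Lemma A2.** Drop the index $\gamma$ and write $N=n_\gamma$. Replacing $\Phi$ by $\Psi$, we may assume that $u=0$. Assumption 2 gives $\mathbb E|\Psi_s|^k\le2K^kk!$ for integers $k\ge1$. Hence $\|\Psi_s\|_k\le2Kk$ and, by Jensen's inequality, $\|a_{i,s}\|_k\le2mKk$.

Let $Q_i$ be the average of $\Psi$ over the $m$-subsets of the sample that contain index $i$. Then $N\tilde u=mQ_i+(N-m)\tilde u^{-i}$, so

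$$
r_i=mQ_i-(m-1)\tilde u^{-i}-a_i,\qquad \mathbb E(r_i\mid X_i)=0 .
$$

For $j\ne i$, the observation $X_j$ occurs in a fraction $(m-1)/(N-1)$ of the terms of $Q_i$, and in a fraction $m/(N-1)$ of the terms of $\tilde u^{-i}$. Deleting those terms changes $r_{i,s}$ by at most $Cp/N$ in $L^p$. Lemma A1(a), with $\zeta_0=X_i$, gives

$$
\|r_{i,s}\|_p\le C\sqrt{pN}\cdot p/N\le C\kappa. \tag{A2}
$$

The $\tilde u^{-i}$ average to $\tilde u$, so $\hat u=\tilde u$ and $N\bar r=N\tilde u-\sum_ja_j$. By the definition of a pseudo-value,

$$
N\bar r-r_i=(N-1)\tilde u^{-i}-\sum_{j\ne i}a_j, \tag{A3}
$$

which does not involve $X_i$. Apply Lemma A1(a) again, with $\zeta_0$ constant, $W=N\bar r_s$ and $W-W_i=r_{i,s}$. By (A2),

$$
\|\bar r_s\|_p\le C\kappa\sqrt{p/N}\le Cp^2/n. \tag{A4}
$$

Next, put $J_{st}=N^{-1}\sum_ia_{i,s}a_{i,t}-\sigma_{st}$. Since $\|a_{i,s}a_{i,t}\|_k\le Ck^2$ and $\kappa\le1$, Lemma A1(b) gives

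$$
\|\bar a_s\|_p\le C\Big(\sqrt{\frac pn}+\frac{p^2}n\Big)\le C\sqrt{\frac pn},\qquad
\|J_{st}\|_p\le C\Big(\sqrt{\frac pn}+\frac{p^3}n\Big)\le C\kappa. \tag{A5}
$$

At most $4nq^2$ variables appear in (A2), (A4) and (A5). By Markov's inequality, each exceeds $e^2$ times its bound in absolute value with probability at most $e^{-2p}\le(2qn)^{-2}$. With probability at least $1-1/n$, none does. This proves the first two claims.

On the same event, $\hat u_i-\hat u=a_i+r_i'$, where $r_i'=r_i-\bar a-\bar r$ satisfies $|r_i'|_\infty\le C\kappa$. Also, $N^{-1}\sum_i|a_{i,s}|\le(\sigma_{ss}+J_{ss})^{1/2}\le C$. Therefore

$$
\Big|\frac{N-1}N\hat\sigma_{st}-\sigma_{st}\Big|=\Big|J_{st}+\frac1N\sum_i\big(a_{i,s}r'_{i,t}+r'_{i,s}a_{i,t}+r'_{i,s}r'_{i,t}\big)\Big|\le C\kappa .
$$

The third claim follows because $|\sigma_{st}|\le C$ and $1/N\le C\kappa$. $\square$

**Proof of Lemma A3.** Put $\beta=p/\varepsilon$ and $\theta=M\beta/\sqrt n\le1/3$. For $x\in\mathbb R^q$, write $x_{q+s}=-x_s$ and $\Lambda(x)=\sum_{j=1}^{2q}e^{\beta x_j}$. Then $\beta|x|_\infty\le\log\Lambda(x)\le\beta|x|_\infty+p$. Fix a smooth function $h:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. We obtain

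$$
\mathbf 1\{|x|_\infty\le z\}\le f(x):=h\Big(\frac{\log\Lambda(x)-\beta z}p\Big)\le\mathbf 1\{|x|_\infty\le z+2\varepsilon\}. \tag{A6}
$$

Fix $x$ and $i$, and let $U$ be either $V_i$ or $V_i'$. With the probability weights $\pi_j=e^{\beta x_j}/\Lambda(x)$,

$$
f(x+U)=\chi(Y),\qquad Y=\sum_j\pi_je^{\beta U_j},\qquad\chi(y)=h\Big(\frac{\log\Lambda(x)-\beta z+\log y}p\Big).
$$

The chain rule gives $|\chi^{(k)}(y)|\le C/(py^k)$ for $k=1,2,3$. Taylor's formula at $y=1$ then yields, for all $y>0$,

$$
|\chi(y)-\lambda_0-\lambda_1y-\lambda_2y^2|\le\frac Cp\,\omega(y),\qquad
\omega(y)=\frac{|y-1|^3}{\min(1,y)^3}=\{\max(y,1/y)-1\}^3. \tag{A7}
$$

The coefficients do not depend on $U$, and $|\lambda_1|,|\lambda_2|\le C/p$.

The function $\omega$ is convex. Comparing power series gives $e^{|t|}-1\le3\theta e^{|t|/(3\theta)}$, and hence $\omega(e^t)\le27\theta^3e^{|t|/\theta}$. Since $\mathbb Ee^{\beta|U_j|/\theta}\le2$, Jensen's inequality gives

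$$
\mathbb E\,\omega(Y)\le\sum_j\pi_j\,\mathbb E\,\omega(e^{\beta U_j})\le54\theta^3. \tag{A8}
$$

The moments $\mathbb EY$ and $\mathbb EY^2$ are averages of $\mathbb Ee^t$ over $t=\beta U_j$ and $t=\beta(U_j+U_k)$, with weights $\pi_j$ and $\pi_j\pi_k$ respectively. Each such $t$ is centered and satisfies $\mathbb Ee^{|t|/(2\theta)}\le2$. Comparing power series again,

$$
\big|\mathbb Ee^t-1-\tfrac12\mathbb Et^2\big|\le(2\theta)^3\,\mathbb Ee^{|t|/(2\theta)}\le16\theta^3 .
$$

Together with (A7) and (A8), this shows that, uniformly in $x$,

$$
|\mathbb Ef(x+V_i)-\mathbb Ef(x+V_i')|\le\frac Cp\big(\beta^2|\operatorname{Cov}V_i-\operatorname{Cov}V_i'|_\infty+\theta^3\big).
$$

Take the two sequences independent of each other. Apply the last bound conditionally at $x=\sum_{k<i}V_k'+\sum_{k>i}V_k$, and sum over $i$. This gives

$$
\Big|\mathbb Ef\Big(\sum_iV_i\Big)-\mathbb Ef\Big(\sum_iV_i'\Big)\Big|\le\frac Cp(\beta^2\Delta+2n\theta^3).
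$$

Substituting $\beta$ and $\theta$ and using (A6) completes the proof. $\square$

**Proof of Lemma A4.** List the variables $\pm Z_s$ as $G_1,\dots,G_N$, keeping only one copy of any that are almost surely equal. Then $N\le2q\le e^p$, ties have probability zero, and $|Z|_\infty=\max_jG_j$. Put $\rho_{jk}=\mathbb EG_jG_k\le1$, and let $\varphi$ be the standard normal density. The vector $(G_k-\rho_{jk}G_j)_k$ is independent of $G_j$. Splitting according to the maximizing index shows that $|Z|_\infty$ has density $\varphi(z)L(z)$, where

$$
L(z)=\sum_j\mathbb P\big(G_k-\rho_{jk}G_j\le(1-\rho_{jk})z\text{ for all }k\big).
$$

The function $L$ is nondecreasing and at most $N$. For $z\ge0$, we have $-\{\varphi(z)/(1+z)\}'\le\varphi(z)$, and so

$$
1\ge\int_z^\infty\varphi L\ge L(z)\int_z^\infty\varphi\ge\frac{\varphi(z)L(z)}{1+z}.
$$

This proves the bound for $0\le z\le\sqrt{2p}$. For larger $z$, we have $\varphi(z)L(z)\le Ne^{-p}\le1$. $\square$

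### Appendix A.3. Proof of Theorem 1

**Proof.** Dividing $\Phi_s$ and $u_{0,s}$ by $\sqrt{nv_s}\ge m\sqrt{b_0}$ leaves $T$ and $T^b$ unchanged. It preserves Assumption 2, with $K/(m\sqrt{b_0})$ in place of $K$. We may therefore assume that $nv_s=1$ for all $s$.

Put $\eta=(p^7/n)^{1/8}$ and $\varepsilon=\eta/\sqrt p$. We shall bound the supremum in (2) by $C\eta$, so we may assume that $\eta$ is below a small constant depending only on $m,c_0,K,b_0$. Note that

$$
\kappa\le\eta^4,\qquad\frac{p^2}{\varepsilon^3\sqrt n}=\eta,\qquad\frac{p\kappa}{\varepsilon^2}=\eta^2,\qquad\kappa\sqrt p=\frac{p^2}{\sqrt n}\le\eta^3\varepsilon. \tag{A9}
$$

Let $S=\sqrt n\sum_\gamma(-1)^{\gamma-1}\bar a_\gamma$. Its covariance matrix $R=\sum_\gamma(n/n_\gamma)\Sigma_\gamma$ has unit diagonal. Let $F$ be the distribution function of $|Z|_\infty$ for $Z\sim N(0,R)$. By Lemma A4,

$$
F(z+2\varepsilon)-F(z)\le C\eta\qquad\text{for all }z. \tag{A10}
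$$

*The linear part.* By Assumption 2 and Jensen's inequality, the independent summands $\pm\sqrt n\,a_{\gamma,i}/n_\gamma$ of $S$ satisfy the tail condition of Lemma A3 with a constant $M$. So do centered Gaussian vectors with variances at most $C/n$. The condition $\varepsilon\ge3Mp/\sqrt n$ holds by (A9). Apply Lemma A3 in both directions to the summands of $S$ and to Gaussian vectors with the same covariances, so that $\Delta=0$. By (A9) and (A10),

$$
\sup_z|\mathbb P(|S|_\infty\le z)-F(z)|\le C\eta. \tag{A11}
$$

*The statistic.* Let $\mathcal E$ be the event that the bounds of Lemma A2 hold for every $\gamma$. Then $\mathbb P(\mathcal E)\ge1-2/n$, and on $\mathcal E$,

$$
|S|_\infty\le C\sqrt p,\qquad|\sqrt n(\hat\mu-\mu)-S|_\infty\le C\kappa\sqrt p,\qquad\max_s|n\hat v_s-1|\le C\kappa\le\tfrac12. \tag{A12}
$$

Under $\mathbf H_0$, it follows that $\big|T-|S|_\infty\big|\le C\kappa\sqrt p\le\varepsilon$ on $\mathcal E$. By (A10) and (A11),

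$$
\sup_z|\mathbb P(T\le z)-F(z)|\le C\eta+2/n\le C\eta. \tag{A13}
$$

*The bootstrap.* Given $\mathcal D$, on $\mathcal E$, the vector $(\hat\mu_s^b/\sqrt{w_s})_{s\le q}$ is centered Gaussian with covariances

$$
\hat R_{st}=\frac1{\sqrt{w_sw_t}}\sum_\gamma\frac{n_\gamma-1}{n_\gamma^2}\,\hat\sigma_{\gamma,st}.
$$

For either choice of $w$, Lemma A2 and (A12) give $|\hat R-R|_\infty\le C\kappa$. Fix the data, and apply Lemma A3 in both directions to $n$ independent $N(0,\hat R/n)$ vectors and $n$ independent $N(0,R/n)$ vectors. Here $\Delta\le C\kappa$, so (A9) and (A10) give

$$
\sup_z|\mathbb P(T^b\le z\mid\mathcal D)-F(z)|\le C\eta\qquad\text{on }\mathcal E. \tag{A14}
$$

Adding (A13) and (A14) gives the stated bound, because $p\le3\log(2qn)$. Assumption 1 implies $\eta\to0$, which proves (2). $\square$

### Appendix A.4. Proof of Theorem 2

**Proof.** Keep the notation and normalization of Appendix A.3, and note that (A12) and (A14) did not use $\mathbf H_0$. Fix $0<\tau<\min(\alpha,1-\alpha)$. Since $F$ is continuous, there are points $t_\pm$ with $F(t_\pm)=1-\alpha\pm\tau$. By (A14) and Chebyshev's inequality given $\mathcal D$, we have $\hat F_B(t_\pm)\to1-\alpha\pm\tau$ in probability. Hence $\mathbb P(t_-\le\hat t_\alpha\le t_+)\to1$.

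(a) By (A13), $\mathbb P(T>t_\pm)\to\alpha\mp\tau$. As $\tau$ is arbitrary, the rejection probability tends to $\alpha$.

(b) Put $\ell=\sqrt{2\log q}$. Since $1-F(\ell)\le2q\varphi(\ell)/\ell\to0$, we eventually have $t_+\le\ell$. Let $s$ maximize $|\mu_s|$. On $\mathcal E$, (A9) and (A12) give

$$
\sqrt n\big(|\hat\mu_s|-\ell\sqrt{\hat v_s}\big)\ge\sqrt n|\mu_s|-\ell-|S_s|-o(1).
$$

The right side tends to infinity in probability, because $\mathbb ES_s^2=1$. Thus $\mathbb P(T>\ell\ge\hat t_\alpha)\to1$. $\square$
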